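# Detection of High-degree Entities in Clustered Networks with Logarithmically Many Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the clustering of a social network helps to find its most popular entities through a rate-limited API. The two-stage algorithm of Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova needs order $N^{1-\gamma}$ requests, where $N$ is the number of users and $N^\gamma$ is the order of the largest in-degree. We study a standard latent-space model of a clustered network, with largest out-degree of order $N^\beta$. For $\beta+\gamma>1$ we find the exact top-$k$ list with $O(\log N)$ requests for neighbor lists, although these lists contain nothing but IDs. We prove a matching lower bound. If a request returns only $B\ge\log N$ IDs and, in addition, $\beta>1/2$, then the optimal number of requests is $\Theta(\log N+N^{1-\gamma}/B)$. Polynomially many requests are necessary if $\beta+\gamma<1$, or if the latent space is removed while the degree distributions are kept.

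## I. Introduction

In this paper we study the detection of high-degree entities, such as the most followed accounts or the largest interest groups, in a network that can be observed only through API requests.

The two-stage algorithm of [1] samples users uniformly, counts how often each entity occurs in their lists, and requests the in-degrees of the most frequent entities. Its guarantee does not depend on how the audiences of different entities overlap. In real networks they overlap strongly [10]. In [1] such clustering appears only as a hazard: it is the suggested reason why a greedy crawler performs poorly on Twitter.

*Can an algorithm profit from clustering, and by how much?* We show that the gain can be exponential. A few users with rather different tastes have little in common except popular entities. A few popular entities with rather different audiences share mainly very active users. Thus intersecting lists filters out low degrees, at no cost in requests. By alternating between the two sides, we multiply the degrees of the nodes in hand by a constant factor for a constant expected number of lists read. Eventually we reach users so active that a bounded number of them can replace the whole uniform sample of [1].

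## II. Problem formulation and our contribution

Let $(V,W,E)$ be a bipartite graph with $N$ users in $V$ and $N$ entities in $W$. Each node $u$ has a hidden *mark* $z_u=(x_u,h_u)$. The position $x_u$ is uniform on a circle of length $N$, with distance denoted by $|x-x'|$. The weights satisfy
$$\mathrm P(h_v>h)=h^{-1/\beta}\quad(v\in V),\qquad \mathrm P(h_w>h)=h^{-1/\gamma}\quad(w\in W)$$
for $h\ge1$, where $\beta,\gamma\in(0,1)$. All positions and weights are independent. Given the marks, edges appear independently with probabilities
$$\pi(z_v,z_w)=\varphi\Big(\frac{|x_v-x_w|}{h_vh_w}\Big),\qquad \varphi(s)=\frac{p}{1+s^\alpha},\tag{1}$$
where $\alpha>1$ and $0<p\le1$. This is the $\mathbb S^1\times\mathbb S^1$ model [10], [13], a bipartite form of the hyperbolic random graph [11], with each edge retained with probability $p$.

An algorithm knows the IDs and the model parameters. One request returns either the in-degree of an entity, or the next $B$ IDs in the neighbor list of any node. Lists are stored in independent uniformly random orders, and a page with fewer than $B$ entries signals the end of a list. The page size $B$ may depend on $N$, and $B=\infty$ means whole lists. The goal is to return the $k$ entities of largest in-degree with probability at least $1-\delta$, for fixed $k$ and $\delta\in(0,1)$.

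A uniformly chosen user follows the top entity with probability of order $N^{\gamma-1}$. Hence the algorithm of [1] needs order $N^{1-\gamma}$ requests for every $B$. For $p<1$ our results are as follows.

| Setting | Optimal number of requests | Source |
|---|---|---|
| $\beta+\gamma>1$, whole lists | $\Theta(\log N)$ | Theorems 1, 2 |
| $\beta+\gamma>1$, $\beta>1/2$, $B\ge\log N$ | $\Theta(\log N+N^{1-\gamma}/B)$ | Theorems 1–3 |
| $\beta+\gamma<1$, any $B$ | $\Omega(N^{1-\beta-\gamma})$ | Theorem 3 |
| Same degree distributions, no geometry | $N^{\Omega(1)}$ | Proposition 2 |

Only Theorem 2 uses $p<1$. The Twitter API described in [1] also returns exact out-degrees. Our algorithm does not need this request and Theorem 2 permits it, but the $B$-dependent lower bound is proved without it. We count requests, not running time.

The paper proceeds as follows. Section III reviews earlier work, and Section IV describes the algorithm. Section V estimates numbers of common neighbors. Sections VI and VII prove the upper and lower bounds, and Section VIII concludes.

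## III. Related work

Sampling and random-walk methods for finding large degrees are analyzed in [1], [3], [6]. On power-law graphs their guarantees for finding the maximum are polynomial in $N$. Crawlers that favor nodes with many already observed links appear in [2], [4], [12], and three-step variants of [1] are proposed in [14]. Our use of intersections is related to these observed-degree rules. Whole-list access is studied as a query model in [15].

Polylogarithmic algorithms are known when the degrees of neighbors are available for free. In preferential attachment graphs, Borgs et al. [5] reach the first vertex in $O(\log^4N)$ steps. Frieze and Pegden [9] need $O(\omega\log N)$ steps for any $\omega\to\infty$, if the number of edges per vertex is large. Greedy routing in geometric models is also fast, but it uses the coordinates of neighbors [7], [8]. As observed in [1], learning the degrees of all neighbors of one hub can exhaust an API budget.

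Kitsak et al. [10] analyze common neighbors in model (1) and use their number to infer latent distances. The test in our algorithm rests on this idea. The planting argument in Theorem 3 is a standard technique for sublinear lower bounds.

We know of no earlier polylogarithmic guarantee for finding hubs of a sparse power-law model from lists of IDs alone, and of no matching logarithmic lower bound.

## IV. Algorithm description

Put $\sigma_V=1/\beta-1$ and $\sigma_W=1/\gamma-1$. The condition $\beta+\gamma>1$ is equivalent to $\sigma_V\sigma_W<1$. Under this condition, fix $\theta$ and integers $r,q$ such that
$$\sigma_V<\theta<1/\sigma_W,\qquad (r-1)\alpha>\max\{\sigma_V,\sigma_W\},\qquad q>1/\gamma .$$

**Levels.** An even level $t$ lies on side $V$ and has target weight $g_t=2^t$. An odd level lies on side $W$ and has $g_t=2^{\theta t}$. Write $\sigma_t$ for $\sigma_V$ or $\sigma_W$ accordingly. Let $t_0=\lceil\log\log\log N\rceil$, and let $T$ be the least even integer with $2^T\ge N^{1-\gamma}$. Define
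$$f_\sigma(y)=\int_1^\infty b^{-\sigma-1}\min\{1,(b/y)^\alpha\}\,db,\qquad \psi_t=g_tf_{\sigma_{t+1}}(g_{t+1}).$$

The algorithm runs $L$ *ladders*. Each ladder has its own fixed classes of IDs, $X_t$ on the side of level $t$ and $Y_t$ on the other side, for $t_0-1\le t\le T$. Both have $\lfloor N/t^2\rfloor$ nodes. All classes of all ladders are disjoint, which provides independence in the analysis. Together they contain $o(N)$ nodes. The remaining entities form the *reserve*. The constants $L$, $K$ and $K^*$ are chosen in Section VI.

**Test.** An $r$-tuple of distinct nodes of $X_t$ passes the test if:

- each node has between $g_t/(Kt^2)$ and $Kg_t/t^2$ neighbors in $Y_t$;
- each pair has between $\psi_t/(Kt^2)$ and $K\psi_t/t^2$ common neighbors in $Y_t$.

To run the test we read the $r$ lists. We stop reading and reject if a list exceeds $K^*(g_t+\log N)$ entries.

> **Algorithm 1: Ladder algorithm**
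>
> **First stage.** For each of the $L$ ladders:
>
> 1. Read the lists of the first $J=\lceil g_{t_0-1}^{\,2+\sigma_{t_0-1}}\rceil$ nodes of $X_{t_0-1}$. Their neighbors in $X_{t_0}$ form the *pool*. Test the $r$-tuples of the pool until one passes, and call it $U_{t_0}$.
> 2. For $t=t_0+1,\dots,T$, sort by ID the nodes of $X_t$ adjacent to all of $U_{t-1}$, and split them into consecutive $r$-tuples. Test at most $t$ tuples, stopping at the first that passes. Call it $U_t$.
> 3. Return the first user of $U_T$. If no tuple passes at some level, report failure.
>
> **Second stage.** Let $S[w]$ be the number of returned users who follow $w$. Request the in-degrees of all reserve entities with $S[w]\ge q$, and output the $k$ largest.

The second stage is essentially that of [1]. The new part is the way the sample of users is produced.

## V. Degrees and common neighbors

Below, $c$ and $C$ are positive constants that do not depend on $N$, $B$ or $t$, and $\asymp$ means equality up to such constants. We take $N$ large, and write w.h.p. for "with probability $1-o(1)$".

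On a side with index $\sigma$, a mark has law $\mu(dz)=(1+\sigma)h^{-\sigma-2}\,dh\,dx/N$. Since $\alpha>1$, integration over the circle gives
$$\int\varphi(|x|/s)\,dx\asymp\min\{s,N\}.\tag{2}$$
For nodes $u_1,\dots,u_j$ on one side, define
$$\lambda(u_1,\dots,u_j)=N\int\prod_{i=1}^j\pi(z_{u_i},z)\,\mu(dz),$$
where $\mu$ and $\sigma$ refer to the other side. Given the marks of the $u_i$, their number of common neighbors in a fixed set $Y$ is $\mathrm{Binomial}(|Y|,\lambda/N)$.

For $y\ge1$ we have $f_\sigma(y)\asymp y^{-\min\{\alpha,\sigma\}}$, with an extra factor $1+\log y$ if $\alpha=\sigma$. Hence $f_\sigma(ay)\asymp f_\sigma(y)$ for fixed $a\ge1$, and
$$f_\sigma(y)\ge cy^{-\sigma},\qquad \lim_{a\to\infty}\ \sup_{y\ge1}\frac{f_\sigma(ay)}{f_\sigma(y)}=0.\tag{3}$$

**Lemma 1.** (a) *For every node, $c\min\{h_u,N\}\le\lambda(u)\le Ch_u$.*

*Suppose further that the weights of the $u_i$ lie in $[g/a,ag]$, and that $1\le y\le N/(4g)$. Then, with constants depending on $a\ge1$:*

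(b) *$\lambda(u_1,u_2)\le Cgf_\sigma(y)$ if the two nodes are at distance at least $gy$, and $\lambda(u_1,u_2)\ge cgf_\sigma(y)$ if they are at distance at most $gy$;*

(c) *$\lambda(u_1,\dots,u_r)\le Cgy^{-\sigma}$ if all pairwise distances are at least $gy/a$.*

*Proof.* Part (a) follows from (2), because weights are at least one and have finite mean.

Let $j$ nodes have pairwise distances at least $gy/a$. Any point $x$ is at distance at least $gy/(2a)$ from all but at most one of them. So, for $z=(x,b)$,
$$\prod_i\pi(z_{u_i},z)\le C\min\{1,(b/y)^{(j-1)\alpha}\}\sum_i\pi(z_{u_i},z).$$
By (2),
$$\lambda(u_1,\dots,u_j)\le Cg\int_1^\infty b^{-\sigma-1}\min\{1,(b/y)^{(j-1)\alpha}\}\,db .$$
For $j=2$ this is the upper bound in (b). For $j=r$ it gives (c), since $(r-1)\alpha>\sigma$.

For the lower bound in (b), keep only $b\le2y$ and $|x-x_{u_1}|\le gb$. This arc has length $2gb$, and on it the product of the two edge probabilities is at least $c\min\{1,(b/y)^\alpha\}$. The range $b\le2y$ carries at least a constant fraction of the integral defining $f_\sigma(y)$. ∎

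By Lemma 1(a), Chernoff's inequality and a union bound, the following event holds w.h.p. for a suitable constant $C_0$:
$$\mathcal E:\qquad h_u\le N\quad\text{and}\quad ch_u-C\log N\le\deg u\le C_0(h_u+\log N)\quad\text{for all }u.$$

The number of entities of weight at least $\varepsilon N^\gamma$ is binomial with mean $\varepsilon^{-1/\gamma}$. Together with $\mathcal E$, this shows that for every $k$ and $\delta$ there is $\varepsilon>0$ such that
$$\mathrm P(\text{all top-}k\text{ entities, including ties, have weight}\ge\varepsilon N^\gamma)\ge1-\delta/4.\tag{4}$$

## VI. Logarithmic complexity

Throughout this section $\beta+\gamma>1$. Put
$$D_t=g_tg_{t+1},\qquad m_t=g_t\,g_{t+1}^{-\sigma_{t+1}} .$$
The nodes of $U_t$ will be at mutual distances of order $D_t$, and will have order $m_t$ common neighbors in expectation. With $\eta=\min\{1-\theta\sigma_W,\ \theta-\sigma_V\}>0$, we have for $t\le T$
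$$m_t\ge c2^{\eta t},\qquad g_{t+1}\asymp g_{t-1},\qquad D_t\le CN^{(1-\gamma)(1+\theta)}=o(N).\tag{5}$$
The last estimate uses $1+\theta<1+1/\sigma_W=1/(1-\gamma)$.

Call a tuple *$a$-regular at level $t$* if its weights lie in $[g_t/a,ag_t]$ and its pairwise distances lie in $[D_t/a,aD_t]$. The *ideal* test is the test without the limit on list lengths, and an ideal ladder is one that uses it.

**Lemma 2.** *There are constants $K$ and $K_1\ge2r$ with the following property. Say that the ideal test errs if it rejects a $2r$-regular tuple or accepts a tuple that is not $K_1$-regular. For $t_0\le t\le T$ and any given marks of the tuple, the error probability is at most $e^{-cm_t/t^2}$.*

*Proof.* For a $2r$-regular tuple, Lemma 1 gives $\lambda(u_i)\asymp g_t$ and $\lambda(u_i,u_j)\asymp\psi_t$. Choose $K$ so that all ratios $\lambda(u_i)/g_t$ and $\lambda(u_i,u_j)/\psi_t$ of such tuples lie in $[4/K,K/4]$.

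By Lemma 1(a), there is $a\ge2r$ such that a weight outside $[g_t/a,ag_t]$ gives a ratio outside $[1/(4K),4K]$. Suppose all weights lie in $[g_t/a,ag_t]$. Apply Lemma 1(b) with $y=K_1g_{t+1}$ and with $y=g_{t+1}/K_1$. By (3), if $K_1\ge a$ is large enough, a distance outside $[D_t/K_1,K_1D_t]$ also gives a ratio outside $[1/(4K),4K]$.

Each count in the test is binomial with mean $(1+o(1))\lambda/t^2$. Since $g_t\ge m_t$ and $\psi_t\ge cm_t$, Chernoff's inequality completes the proof. ∎

The next lemma shows that a constant fraction of each intersection is suitable for the next level.

**Lemma 3.** *Let $u_1,\dots,u_r$ be $K_1$-regular at level $t-1$, where $t_0<t\le T$. Then $\lambda(u_1,\dots,u_r)\asymp m_{t-1}$. Moreover, $r$ independent marks with law*
$$\nu(dz)\propto\prod_i\pi(z_{u_i},z)\,\mu(dz)$$
*form a $2r$-regular tuple at level $t$ with probability at least $c$.*

*Proof.* Consider the boxes
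$$Z_i=\big[x_{u_1}+(2i-2)D_t,\ x_{u_1}+(2i-1)D_t\big]\times[g_t,2g_t],\qquad i=1,\dots,r .$$
A tuple with one mark in each box is $2r$-regular. By (5), every point of a box is within distance $Cg_{t-1}g_t$ of every $u_j$. So all the edge probabilities $\pi(z_{u_j},z)$ are at least $c$ on the boxes. Also,
$$N\mu(Z_i)\asymp D_t\,g_t^{-1-\sigma_t}\asymp m_{t-1}.$$
Lemma 1(c), with $g=g_{t-1}$ and $y=g_t$, gives $\lambda(u_1,\dots,u_r)\le Cm_{t-1}$. Hence $\lambda\asymp m_{t-1}$ and $\nu(Z_i)\ge c$ for each $i$. ∎

Say that an ideal ladder *succeeds* if it produces $U_T$ and none of its tests errs. Set $K^*=C_0K_1$ and
$$Q=\log N+N^{(1-\gamma)\max\{1,\theta\}}/B .$$

**Proposition 1.** *An ideal ladder succeeds w.h.p. For every $\delta>0$ there is $C$ such that, with probability at least $1-\delta$, the actual ladder selects the same tuples as the ideal one and uses at most $CQ$ requests.*

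*Proof.* *The start.* Let $g=g_{t_0-1}$. The expected number of starting nodes with weight in $[g,2g]$ is at least $cg\to\infty$, so w.h.p. there is one. Build the boxes of Lemma 3 at this node, with $t=t_0$. Its number of neighbors in $X_{t_0}$ with marks in a given box is binomial, with mean at least $cm_{t_0-1}/t_0^2\to\infty$. Thus w.h.p. the pool contains a $2r$-regular tuple.

The $J$ lists have expected total length $O(J)$. So w.h.p. this length and the pool size are at most $J^2$, which leaves at most $J^{2r}=2^{O(t_0)}$ tuples. The pool is selected independently of $Y_{t_0}$. By Lemma 2 and (5), w.h.p. no test at this level errs.

*The steps.* Condition on the marks in this ladder's classes of index below $t$, and on the edges among these classes. Suppose that $U_{t-1}$ is $K_1$-regular. The classes $X_t$ and $Y_t$ are still unexposed.

By Lemma 3, the number of common neighbors of $U_{t-1}$ in $X_t$ is binomial with mean at least $cm_{t-1}/t^2\ge2rt$. Given their IDs, their marks are independent with law $\nu$. The probability that there are fewer than $t$ tuples, that none of the first $t$ is $2r$-regular, or that a test errs, is therefore at most
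$$e^{-cm_{t-1}/t^2}+(1-c)^t+te^{-cm_t/t^2}.$$
Otherwise $U_t$ exists and is $K_1$-regular. The sum of these bounds over $t>t_0$ is $o(1)$, which proves the first claim. The same argument bounds the conditional expected number of tests at level $t$ by $1/c+t^2e^{-cm_t/t^2}\le C$.

*The cost.* On $\mathcal E$, the limit on list lengths affects only tuples that are not $K_1$-regular. A successful ideal ladder rejects those too, so the two ladders agree w.h.p. An actual test at level $t$ costs $O(1+(g_t+\log N)/B)$ requests. Restricted to success and $\mathcal E$, the expected cost of the steps is at most
$$C\sum_{t\le T}\Big(1+\frac{g_t+\log N}{B}\Big)=O(Q).$$
W.h.p. the start costs $2^{O(t_0)}(1+(\log N)/B)=O(Q)$. Markov's inequality finishes the proof. ∎

**Theorem 1.** *Let $\beta+\gamma>1$, and fix $k$ and $\delta>0$. There are constants $L$ and $C$ such that, for large $N$ and every $B$, with probability at least $1-\delta$ Algorithm 1 returns the top-$k$ entities using at most*
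$$C\Big(\log N+\frac{N^{(1-\gamma)\max\{1,\theta\}}}{B}\Big)$$
*requests. With whole lists this is $O(\log N)$. If $\beta>1/2$, one can take $\theta<1$ and obtain $O(\log N+N^{1-\gamma}/B)$.*

*Proof.* Condition on the success of all $L$ ideal ladders. Each ideal ladder depends only on its own classes and the edges among them. Rotating all positions in those classes preserves their law and the event of success. Hence the returned users have independent uniform positions, also independent of their weights. These weights are $\asymp N^{1-\gamma}$, with constants that do not depend on $L$. The conditioning involves neither the marks nor the edges of the reserve.

Fix the mark $(x,h)$ of a reserve entity and the weights of the $L$ users. The $L$ possible edges between them are then independent. By (1) and (2), each has probability between $\varphi(CN^\gamma/h)$ and $Ch/N^\gamma$.

The upper estimate bounds the expected number of second-stage requests by
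$$N\binom Lq\,\mathbb E\min\{1,Ch_w/N^\gamma\}^q=O(1),$$
where we used $q>1/\gamma$.

Take $\varepsilon$ from (4). The lower estimate bounds the expected number of reserve entities with $h_w\ge\varepsilon N^\gamma$ and $S[w]<q$ by
$$\varepsilon^{-1/\gamma}\,\mathrm P\big(\mathrm{Binomial}(L,\varphi(C/\varepsilon))<q\big).$$
Choose $L$ so that this is below $\delta/4$.

Since the classes contain $o(N)$ nodes, w.h.p. every entity of weight at least $\varepsilon N^\gamma$ lies in the reserve. So, with probability at least $1-\delta/2-o(1)$, the in-degrees of all top-$k$ entities are requested and the output is correct. By Proposition 1 and Markov's inequality, the total cost exceeds $CQ$ with probability at most $\delta/4$ when $C$ is large. ∎

## VII. Optimality of the algorithm

In this section $\beta,\gamma\in(0,1)$ are arbitrary. By conditioning on its random choices, we may assume that the algorithm is deterministic. We add one final request about the entity that it outputs.

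### A. The logarithmic term

**Theorem 2.** *Let $p<1$. There is $c>0$ such that any algorithm with at most $c\log N$ requests finds an entity of largest in-degree with probability $o(1)$. This holds even if a request about a node returns its whole list and its mark.*

We call such a request *opening* the node, and assume that no node is opened twice. Given the history, the marks of the unopened nodes are independent, because the likelihood of the history factorizes over them. If $\Sigma$ is the set of opened neighbors of an unopened node $u$, then $z_u$ has law proportional to
$$\prod_{i\in\Sigma}\pi(z_i,z)\prod_{i\notin\Sigma}\big(1-\pi(z_i,z)\big)\,\mu(dz),\tag{6}$$
where $i$ runs over the opened nodes of the other side. Given the marks, edges between unopened nodes still follow (1).

An algorithm may select a node with any pattern $\Sigma$, however rare. We show that every pattern typically advances the explored scale by only a constant factor.

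A node opened with $\Sigma=\emptyset$ starts a new *cluster*, whose center is its position. Any other node belongs to the cluster of its first opened neighbor. The *reach* of $u$ is $\rho(u)=|x_u-o|+h_u$, where $o$ is the center of its cluster. For an unopened node with $\Sigma=\emptyset$ put $\rho(u)=h_u$. Our potential is
$$R=2+\sum_{u\text{ opened}}\rho(u).$$

Let $\kappa=\frac12\min\{\sigma_V,\sigma_W,\alpha-1,1\}$ and $\epsilon=\min\{\kappa/20,\gamma/2\}$. Call a history *clean* if:

1. $R\le N^\epsilon$;
2. the centers are at mutual distances at least $\sqrt N$;
3. no unopened node has opened neighbors in two clusters;
4. the opened lists have total length at most $N^{2\epsilon}$.

**Lemma 4.** *Given a clean history, every unopened node $u$ satisfies $\mathrm P(\rho(u)>\xi R)\le C\xi^{-\kappa}$ for all $\xi\ge2$.*

*Proof.* If $\Sigma=\emptyset$, the total mass of (6) is at least $1-CR/N\ge1/2$ by Lemma 1(a). The law of $z_u$ is then at most $2\mu$, and the claim follows.

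Otherwise, place the center of the cluster of $u$ at $0$, and write $\rho=|x|+h$ for $z=(x,h)$. The factors of (6) from other clusters have product at most one. On $\{\rho\le4R\}$ their product is at least $1/2$. Indeed, since $\varphi(s)\le1/s$, the corresponding edge probabilities sum to at most $4R^2/(\sqrt N-5R)$.

Let $\Lambda(z)$ be the product of the factors from the cluster of $u$. With $i$ restricted to this cluster, define
$$\Psi(y)=\prod_{i\in\Sigma}\varphi(y/h_i)\prod_{i\notin\Sigma}\big(1-\varphi(y/h_i)\big).$$
Because $p<1$, the derivatives of $\log\varphi(s)$ and $\log(1-\varphi(s))$ are at most $C/(1+s)$ in absolute value. Replacing each $x_i$ by $0$ therefore gives, for $\rho\ge2R$,
$$\Big|\log\frac{\Lambda(z)}{\Psi(|x|/h)}\Big|\le C\sum_i\frac{|x_i|}{h+|x|-|x_i|}\le C\sum_i\frac{|x_i|}{R}\le C.\tag{7}$$
So beyond reach $2R$ the likelihood depends, up to a constant factor, only on $y=|x|/h$.

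In the coordinates $(y,h)$, the measure $\mu$ has density proportional to $h^{-\sigma-1}$, and $\rho=h(1+y)$. We drop the common normalizing factor and integrate over $h$. By (7), the region $\{y\le2R-1,\ 2R\le\rho\le4R\}$ has mass at least $cI$ under (6), where
$$I=\int_0^{2R-1}\Psi(y)\Big(\frac{1+y}{R}\Big)^\sigma dy .$$
The region $\{\rho>\xi R\}$ has mass at most
$$C\int_0^\infty\Psi(y)\min\Big\{1,\Big(\frac{1+y}{\xi R}\Big)^\sigma\Big\}\,dy.\tag{8}$$
The range $y\le2R-1$ contributes at most $C\xi^{-\sigma}I$ to (8).

Now let $R\le y_0\le2R-1\le y$. Since $\sum_i\varphi(y_0/h_i)\le\sum_ih_i/R\le1$ and $\varphi\le p<1$, the non-edge factors of $\Psi(y_0)$ have product at least $c$. Each edge factor satisfies $\varphi(y/h_i)\le\min\{1,2(y_0/y)^\alpha\}\,\varphi(y_0/h_i)$, and there is at least one such factor. Hence $\Psi(y)\le C(R/y)^\alpha\Psi(y_0)$. Averaging over $y_0$ gives $\Psi(y)\le C(R/y)^\alpha I/R$.

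As $\kappa\le\sigma$ and $\alpha-\kappa>1$, the remaining part of (8) is at most
$$\frac{CI}{R}\int_R^\infty\Big(\frac Ry\Big)^\alpha\Big(\frac{2y}{\xi R}\Big)^\kappa dy\le C\xi^{-\kappa}I .$$
Dividing by $cI$ proves the lemma. ∎

*Proof of Theorem 2.* Let $n\le c\log N+1$ be the number of openings. Stop the run as soon as the history ceases to be clean. We bound the probability that each condition fails.

By Lemma 4, an opening multiplies $R^{\kappa/2}$ by a factor of conditional mean at most some constant $C_1$. By Markov's inequality, condition 1 fails with probability at most $2C_1^{\,n}N^{-\epsilon\kappa/2}$. This is $o(1)$ if $c$ is small.

A new center has density at most $2/N$, so condition 2 fails with probability $O(n^2/\sqrt N)$. On $\mathcal E$, condition 1 implies condition 4.

Suppose that the mark of a newly opened node $u$ preserves conditions 1 and 2. Condition 3 can fail only if $u$ is adjacent to one of at most $N^{2\epsilon}$ unopened nodes $u'$ attached to other clusters. By Lemma 4 and the independence of marks, $\rho(u')>N^{1/4}$ has probability at most $CN^{-\kappa/8}$. Otherwise the distance between $u$ and $u'$ is at least $\sqrt N/2$, and their edge probability is at most $2N^{\epsilon-1/4}$. Over the whole run, condition 3 thus fails with probability $O(nN^{2\epsilon-\kappa/8})=o(1)$.

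So w.h.p. the final history is clean, and the output has weight at most $N^{\gamma/2}$. By (4), it is a top entity with probability $o(1)$. ∎

*Remark.* The proofs of Theorems 1 and 2 do not use the absence of edges within a side. They also apply to the undirected version of (1), with a single set of nodes and $\beta=\gamma$: draw all classes from this set, and let (6) run over all opened nodes. For $p<1$ and power-law exponent $1+1/\gamma\in(2,3)$, the whole-list complexity of that model is therefore $\Theta(\log N)$.

### B. The page size

**Theorem 3.** *For every $\delta>0$ there is $c>0$ such that, for large $N$, any algorithm with*
$$n\le \frac{c\,N^{1-\gamma}}{\min\{B,N^\beta\}+\log N}$$
*requests finds an entity of largest in-degree with probability at most $\delta$.*

*Proof.* With probability at least $1-\delta/4$, all users have degree below $C_\delta N^\beta$. On this event, reducing the page size for users to $B'=\min\{B,\lceil C_\delta N^\beta\rceil\}$ changes nothing. We work with this page size.

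Say that an entity is *touched* if it is the subject of a request or appears on a page. Put $H=\varepsilon N^\gamma$, with $\varepsilon$ from (4). It suffices to show that an entity of weight at least $H$ is touched with probability at most $\delta/2$. For a uniformly chosen entity $w_0$, this probability is at most
$$N\,\mathrm P(h_{w_0}\ge H,\ w_0\text{ is touched}).\tag{9}$$

Generate the order of the users' lists by giving each pair $(v,w)$ an independent uniform stamp in $[0,1]$. Run the algorithm on the graph $G_0$ obtained by deleting all edges at $w_0$. This run is independent of the mark of $w_0$. Let $\tau_v$ be the last stamp read in the list of user $v$. Set $\tau_v=1$ if the end of the list was signaled, and $\tau_v=0$ if the list was never requested.

The actual run agrees with this one until $w_0$ is touched. So $w_0$ can be touched in only two ways.

First, the run on $G_0$ may make a request about $w_0$. Until it does, $w_0$ is by symmetry uniform among the untouched IDs, of which there are at least $N/2$. This case has probability at most $2(n+1)/N=o(1)$.

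Second, there may be an edge $(v,w_0)$ with stamp at most $\tau_v$. Condition on $w_0$, on $G_0$ with its stamps, and on the marks of the other nodes. By (2), the probability that this happens and $h_{w_0}\ge H$ is at most
$$\frac CN\,\mathbb E[h_{w_0};\,h_{w_0}\ge H]\sum_v\tau_vh_v\le\frac{CH^{-\sigma_W}}N\sum_v\tau_vh_v .$$

For an integer $j\le h_v\le N$, the number of entries of $v$ in $G_0$ with stamp at most $j/h_v$ is binomial with mean at least $cj$. Apply Chernoff's inequality and a union bound over all $v$ and all $j\ge C\log N$. W.h.p., simultaneously for all $v$ and $\tau\in[0,1]$, the number of entries with stamp at most $\tau$ is at least $c\tau h_v-C\log N$. On this event, which is independent of $h_{w_0}$, we have $\sum_v\tau_vh_v\le Cn(B'+\log N)$.

Since $N\mathrm P(h_{w_0}\ge H)=\varepsilon^{-1/\gamma}$, the quantity (9) is at most
$$o(1)+C\varepsilon^{-\sigma_W}N^{\gamma-1}\,n(B'+\log N).$$
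This is below $\delta/2$ when the constant in the theorem is small. ∎

### C. Networks without geometry

Finally we check that the speed-up is due to the latent space. Keep the weights, and join each pair independently with the averaged probability
$$\bar\pi(h,h')=\frac1N\int\varphi\Big(\frac{|x|}{hh'}\Big)dx\asymp\min\{1,hh'/N\}.$$
Given its weight, each node has exactly the same degree distribution as before. In particular, $\mathcal E$ still holds w.h.p., and (4) remains valid.

**Proposition 2.** *In this model there is $c>0$ such that any algorithm with at most $N^c$ requests finds an entity of largest in-degree with probability $o(1)$, even with whole lists.*

*Proof.* Put $\sigma=\min\{\sigma_V,\sigma_W,1\}$ and $\epsilon=\min\{\sigma/10,\gamma/2\}$. Allow $n\le N^{\epsilon\sigma/2}$ openings, each revealing a weight and a list. Stop if an opened weight exceeds $N^\epsilon$, if the total list length exceeds $N^{2\epsilon}$, or if an unopened node acquires two opened neighbors.

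Before stopping, apply (6) with $\bar\pi$. If $\Sigma=\{i\}$, the likelihood is at most $Ch_ih/N$, and it is at least $ch_i/N$ for $h\le2$. So the conditional law of the weight is at most $Ch\,\mu(dh)$. If $\Sigma=\emptyset$, it is at most $2\mu$. In both cases the weight exceeds $\xi$ with probability at most $C\xi^{-\sigma}$.

The first reason for stopping therefore has probability $O(nN^{-\epsilon\sigma})=o(1)$. On $\mathcal E$, the second cannot occur without the first. For the third, split according to whether a previously seen node has weight above $\sqrt N$. This gives the bound
$$CnN^{2\epsilon}\big(N^{-\sigma/2}+N^{\epsilon-1/2}\big)=o(1).$$
Thus w.h.p. the output has weight at most $N^{\gamma/2}$, and (4) applies. ∎

## VIII. Conclusion

We have shown that clustering of geometric origin can reduce the cost of detecting the top-$k$ entities from a power of $N$ to $\Theta(\log N)$ requests. With whole lists, the change occurs at $\beta+\gamma=1$. Above this line and for $\beta>1/2$, we determined the cost up to a constant factor for every page size $B\ge\log N$.

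The results are asymptotic. The algorithm uses the model parameters, its constants are not optimized, and we have not tested it on real networks. A version that tunes itself from the observed intersections would be the natural candidate for experiments. The critical case $\beta+\gamma=1$, the exact dependence on $B$ when $\beta\le1/2$, and the logarithmic lower bound at $p=1$ are not settled here.
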